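# A Conditional Computational Barrier for External Regret in Markov Games with Piecewise Stationary Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Against an opponent that follows $\ell$ stationary policies over $T$ steps, DiGiovanni and Tewari [2021] obtain regret $\tilde{\mathcal O}(\sqrt{\ell T})$ to the best sequence of responses, under conditions that include ergodicity and long, distinguishable phases. We ask whether the rate improves when the benchmark is a single stationary policy. We study known ergodic games in which the opponent mixes $d$ known base policies with weights scheduled in advance, and we allow factors polynomial in the size and hitting time of the game.

If learning parity with noise is hard, no polynomial-time learner improves on the exponents of $\sqrt{\ell T}$, even when the switches are equally spaced, as large as possible, and announced. The barrier is computational, since exponential time gives $\tilde{\mathcal O}(\sqrt T+\ell)$. For each fixed $d$, we attain that rate in polynomial time, with time and regret coefficients of degree $\mathcal O(d)$. Under an exponential hardness assumption, degree $\Omega(d)$ is necessary. We also prove the $\sqrt{\ell T}$ lower bound without hardness assumptions for learners that carry $o(d^2)$ bits between phases, when $\ell=2^{o(d)}$.

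## 1 INTRODUCTION

A natural response to an opponent's change of policy is to discard old data and learn again. The TSMG algorithm of DiGiovanni and Tewari [2021] does this by combining Thompson sampling with a change detector. Each phase of length $T/\ell$ costs about $\sqrt{T/\ell}$, for a total of $\tilde{\mathcal O}(\sqrt{\ell T})$. This order is unavoidable for *dynamic* regret, whose benchmark may use a new policy in every phase.

Those authors contrast their criterion with the weaker *external* regret, whose benchmark keeps one policy throughout. Here the argument for $\sqrt{\ell T}$ fails, because a single policy has too few degrees of freedom to fit many independent phases. In a game with one state, external regret is $\mathcal O(\sqrt T)$ however often the opponent switches. Thus one might expect a large gain from retaining data across switches.

We show that this gain exists, and that under a standard assumption efficient learners cannot obtain it in general. The table summarizes our results for known ergodic games. It omits logarithms and factors polynomial in the size and hitting time of the game. The opponent mixes $d$ base policies, as in the first two experiments of DiGiovanni and Tewari.

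| Learner | External regret | Source |
|---|---|---|
| Polynomial time, $d$ unrestricted | at least $\sqrt{\ell T}$, if noisy parity is hard | Theorem 3(a) |
| Polynomial time, $d$ unrestricted | at most $\sqrt{(1+V)T}$, given the total size $V\le\ell-1$ of the switches | Theorem 6(a) |
| Polynomial time, $d$ fixed | at most $\sqrt T+\ell$ | Theorem 6(b) |
| Exponential time | at most $\sqrt T+\ell$ | Theorem 6(c) |

At $\ell=\sqrt T$, the gap is between $T^{3/4}$ and $T^{1/2}$. The hard opponents have $V=\ell-1$, so the first two rows match. Under an exponential hardness assumption, Corollary 7 shows that the polynomials in the third row have optimal degree up to a constant factor.

The hard games are variants of repeated matching pennies, and their opponents ignore the state. In each phase, the opponent's coin has a bias too faint to detect. The sign of that bias is a secret function of other, easily observed features of its play. A stationary policy can compute this function. An efficient learner cannot infer it from earlier phases, and so gains little by remembering them.

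## 2 RELATED WORK

For dynamic regret, MASTER [Wei and Luo, 2021] achieves $\tilde{\mathcal O}(\min\{\sqrt{\ell T},\,V^{1/3}T^{2/3}+\sqrt T\})$ in communicating MDPs with a known diameter bound. Gerogiannis et al. [2026] give lower bounds for piecewise stationary MDPs. The upper bounds carry over to external regret, but the lower bounds do not.

For external regret with changing transitions, Jin et al. [2023] obtain $\tilde{\mathcal O}(\sqrt T+C^{\mathsf P})$. Here $C^{\mathsf P}$ is the cumulative distance from one fixed kernel, which can be linear in $T$ after a single switch. Schlisselberg et al. [2026] confine adversarial transitions to some steps of an episode. Radanovic et al. [2019] and Liu et al. [2022] give positive results when the other player's policy is revealed, whereas our learner sees only actions. Liu et al. [2026a,b] study a different benchmark, the empirical Nash value.

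External regret against arbitrary opponents is statistically hard [Tian et al., 2021, Liu et al., 2022] and computationally hard [Abbasi-Yadkori et al., 2013, Bai et al., 2020, Liu et al., 2022]. The switching opponents in those constructions may change in every episode. Then $\sqrt{\ell T}$ and $\sqrt T+\ell$ have the same order in $T$, so those results do not separate the two rates. We borrow their idea of encoding a hard function in a policy, which is related to the hardness of learning automata [Kearns and Valiant, 1994]. Our additions are a faint label that keeps a whole long phase hard, and an encoding that places many input bits in each mixture weight.

Our algorithm draws on defensive forecasting [Vovk et al., 2005], forecast hedging [Foster and Hart, 2021], and loss outcome indistinguishability [Gopalan et al., 2023]. Its inner loop solves an expected variational inequality by regret minimization [Zhang et al., 2025]. Its base forecaster follows Willems [1996].

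## 3 PROBLEM DESCRIPTION, CONSTRUCTION AND ALGORITHM

### 3.1 PRELIMINARIES

A game has $S$ states, at most $A$ actions per player, a start state $s_0$, known transitions, and a known reward in $[0,1]$ for player 1. At time $t$, player 1 observes the state $S_t$, both players act, and player 1 observes $A^{(2)}_t$ and receives $R_t$.

Player 2's policies lie in
$$\Sigma=\Big\{\sigma_\theta=\sum_{i=1}^d\theta_i\beta_i:\ \theta\text{ a probability vector}\Big\},$$
where $\beta_1,\dots,\beta_d$ are known stationary policies. The sequence $\sigma_0,\dots,\sigma_{T-1}\in\Sigma$ is fixed in advance and is constant on each of $\ell$ consecutive phases.

Let $\mathcal C$ be the set of deterministic stationary policies of player 1. Let $\mu(\pi,\sigma)$ be the long-run average reward, and let $\pi^{\mathrm{OPT}}(\sigma)$ maximize it over $\mathcal C$. External regret is
$$\mathcal R_{\mathrm{ext}}(T)=\max_{\pi\in\mathcal C}\sum_{t=0}^{T-1}\mu(\pi,\sigma_t)-\sum_{t=0}^{T-1}R_t.$$
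Moving the maximum inside the sum gives the regret of DiGiovanni and Tewari.

Write $\epsilon(\sigma,\sigma')=\max_s\mathrm{TV}(\sigma(\cdot|s),\sigma'(\cdot|s))$. The total size of the switches is $V=\sum_{t\ge1}\epsilon(\sigma_t,\sigma_{t-1})\le\ell-1$.

### 3.2 MATCHING PENNIES WITH NOTES

For positive integers $n,\kappa,Q$, set
$$B=2n^24^\kappa\lceil\log(64Q)\rceil,\qquad \zeta=\frac1{96QB}.$$
The game $\Gamma(n,\kappa,Q)$ is defined as follows.

- Player 1 chooses a *note* $(i,w,c,o)$. It consists of a clock $i\in\mathbb Z_{QB}$, a node $w\in[Q]$, a counter $c\in\{0,\dots,B\}$, and a guess $o\in\{\pm1\}$.
- Player 2 chooses $(j,v,z,e)\in[n]\times\{0,1\}\times\{\pm1\}\times\{0,1\}$. Each of the $d=8n$ base policies plays one of these actions in every state.
- Player 1 receives $(1+oz)/2$.
- The states are the joint actions. With probability $1-\zeta$, the next state is the joint action just played. Otherwise it is uniform.

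Every transition has probability at least $\zeta/S$. Hence every pair of stationary policies induces an irreducible aperiodic chain, with expected hitting times at most
$$\tau=S/\zeta\le64^\kappa\,\mathrm{poly}(n,Q).$$
Also $A\le S\le\tau$.

Given a phase length $L$, put $\delta=1/(16\lceil\sqrt L\rceil)$. Read $x\in\{0,1\}^{n\kappa}$ as $n$ digits $x_j\in\{0,\dots,2^\kappa-1\}$. For $y\in\{-1,0,1\}$ and $e\in\{0,1\}$, the policy $\sigma[x,y,e]\in\Sigma$ acts as follows in every state. It draws $j$ uniformly, draws $v\sim\mathrm{Bernoulli}(x_j/2^\kappa)$, independently draws $z$ with mean $\delta y$, and displays $e$.

### 3.3 AUDITED SAMPLING FOR MARKOV GAMES (ASMG)

Like TSMG, our algorithm samples a model of player 2 and best responds to it. The sampling distribution is built from a forecast, which tracks switches, and an *auditor*, which looks for forecast errors that a fixed policy could exploit.

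Let $\tau$ be the hitting time bound in Assumption 1 below, and set
$$J=\lceil\log_2T\rceil,\qquad H=4\tau J,\qquad C=6\tau^3SAH^2.$$
A *cycle* runs from a visit to $s_0$ until just before the next visit. Its *head* is its first $H$ steps, or the whole cycle if shorter. For a stationary pair $(\pi,\sigma)$, let $\bar\tau^\pi_\sigma$ be the mean cycle length and $p^\pi_\sigma$ the stationary distribution.

**Tables.** A *table* is an array indexed by a state $s$ and an action $b$ of player 2. Let $U<H$ be a sum of $J$ independent uniform variables on $\{0,\dots,4\tau-1\}$, independent of play. Define
$$G^\pi(\sigma)(s,b)=\sum_{h=0}^{H-1}\mathbb E^{h,b}\big(\mathbb I[S_h=s]\,R_U\big).$$
Under $\mathbb E^{h,b}$, play starts at $s_0$ and follows $(\pi,\sigma)$, except that player 2 plays $b$ at step $h$. The entries lie in $[0,H]$. Lemma 4 shows that this table acts as a gradient of $\mu(\pi,\cdot)$.

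**Forecast.** Each state has a Bayesian predictor of player 2's action. Under its prior, the action distribution is uniform on the simplex and is redrawn between observations with probability $1/T$. In each head that visits the state, the predictor receives the first action taken there. The predictions at the start of cycle $k$ form a table $\tilde\sigma_k$.

**Auditor.** Before cycle $k$, the auditor supplies a map $g_k$ from $\Sigma$ to tables with entries in $[0,H]$. Points of $\Sigma$ are stored with mixture weights, which $g_k$ may use. We specify three auditors in the proof of Theorem 6.

> **Algorithm 1** ASMG, cycle $k$
>
> 1. Take any $\sigma^1\in\Sigma$. For $i=1,\dots,T$, set $\pi^i=\pi^{\mathrm{OPT}}(\sigma^i)$ and
> $$v^i=\bar\tau^{\pi^i}_{\sigma^i}\big(g_k(\sigma^i)-G^{\pi^i}(\sigma^i)\big)+2C(\tilde\sigma_k-\sigma^i),\qquad \sigma^{i+1}=\mathrm{Proj}_\Sigma\Big(\sigma^i+\frac{v^i}{4C\sqrt T}\Big).$$
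> 2. Draw $i$ uniformly from $[T]$. Set $\hat\sigma_k=\sigma^i$ and $\pi_k=\pi^i$.
> 3. Follow $\pi_k$ until the next visit to $s_0$.
> 4. Form the table
> $$Y_k(s,b)=\frac1{p^{\pi_k}_{\hat\sigma_k}(s)}\sum_{t\in\text{head}}\mathbb I[S_t=s]\big(\mathbb I[A^{(2)}_t=b]-\hat\sigma_k(b|s)\big).$$
> 5. Update the forecast. Give the auditor the linear payoff $g\mapsto\langle g(\hat\sigma_k),Y_k\rangle$.

## 4 ANALYSIS

### 4.1 NOTATION

A *branching program* is a directed acyclic graph with one source. Each internal node reads an input bit to select its successor, and each sink carries an output in $\{\pm1\}$.

A *prediction task* of length $\lambda$ and size $Q$ has a random key $K$. The key determines a distribution of examples $(x,y)\in\{0,1\}^\lambda\times\{\pm1\}$ and a branching program $f_K$ with at most $Q$ nodes. We require $\mathbb E(yf_K(x))\ge1/2$. A *predictor* sees examples that are independent given $K$, and then guesses the label $y$ of a fresh input. If its guess is $\hat y\in\{\pm1\}$, its *correlation* is $\mathbb E(y\hat y)$. Both expectations include the key.

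Norms and projections are Euclidean unless marked. We write $\lesssim$ for inequality up to a fixed polynomial in $S,A,\tau,\log T$ that does not depend on $d$.

We use the standard guarantee for projected gradient ascent [Zinkevich, 2003]. Let the convex domain have diameter $D$, let the step size be $\eta$, and let $x_i$ be the iterates for arbitrary vectors $v_i$. Any comparators $u_i$ in the domain with path length $P=\sum_i\|u_{i+1}-u_i\|$ satisfy
$$\sum_i\langle v_i,u_i-x_i\rangle\le\frac{D^2+2DP}{2\eta}+\frac\eta2\sum_i\|v_i\|^2.\tag{1}$$

### 4.2 ASSUMPTIONS

The change detector in TSMG needs every state to have positive stationary probability. Our upper bounds use the following uniform version of that condition. The games of Section 3.2 satisfy it.

**Assumption 1.** *There is a known integer $\tau$ such that, for all $\pi\in\mathcal C$, $\sigma\in\Sigma$ and states $s,s'$, the expected first time $t\ge1$ at which the chain started at $s$ visits $s'$ is at most $\tau$.*

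In particular, $p^\pi_\sigma(s)\ge1/\tau$ and $S\le\tau$.

The hardness assumptions concern nonuniform randomized algorithms. The first follows from the usual decisional form of learning parity with noise [Blum et al., 1993].

**Assumption 2.** *Let $K$ and $x$ be uniform in $\{0,1\}^\lambda$, and let $y=(-1)^{\langle K,x\rangle}$, flipped with probability $1/4$. Every polynomial-time predictor has correlation at most $1/8$ for all large $\lambda$.*

This is a prediction task of size $2\lambda+1$. The next assumption is used only to determine the dependence on $d$. It holds if some weak pseudorandom function has exponential security and polynomial-size branching programs, as conjectured by Boneh et al. [2018].

**Assumption 3.** *There are $c>0$ and prediction tasks of polynomial size $Q(\lambda)$ such that, for all large $\lambda$, every predictor running in time $2^{c\lambda}$ has correlation at most $1/8$.*

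### 4.3 MAIN RESULTS

A stationary policy sees its own previous note, so it can run a finite automaton on player 2's actions. Lemma 1 uses this automaton to estimate the digits of $x$ and evaluate a branching program. The proof is in Appendix A.

**Lemma 1.** *For every branching program $f$ on $n\kappa$ bits with at most $Q$ nodes, there is $\pi_f\in\mathcal C$ in $\Gamma(n,\kappa,Q)$ such that, for all $x,e$ and $y\in\{\pm1\}$,*
$$\mu(\pi_f,\sigma[x,y,e])\ge\frac12+\frac\delta2\Big(yf(x)-\frac18\Big).$$

One phase reveals little about its own label. A learner that keeps up with $\pi_f$ must therefore predict the label from earlier phases.

**Lemma 2.** *Fix a prediction task of length $n\kappa$ and size $Q$, integers $\ell,L$, and a learner for $\Gamma(n,\kappa,Q)$ with horizon $T=\ell L$. There is a predictor that runs the learner once and uses $T\tau^{\mathcal O(1)}$ additional time, with the following property. If its correlation is at most $1/8$, then some opponent forces*
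$$\mathbb E(\mathcal R_{\mathrm{ext}}(T))\ge\frac{\sqrt{\ell T}}{512}.\tag{2}$$
*This opponent has $\ell$ phases of length $L$, and its consecutive policies have disjoint supports. The learner may be told $\ell$ and $L$.*

*Proof.* Draw a key $K$ and examples $(x^m,y^m)$ for $m=1,\dots,\ell$. In phase $m$, let player 2 use $\sigma[x^m,y^m,m\bmod2]$. The last coordinate makes consecutive supports disjoint. By Lemma 1, the policy $\pi_{f_K}$ gives the benchmark an expected value of at least
$$\frac T2+\frac{\delta T}2\cdot\frac38.$$

Let $t$ be uniform on $\{0,\dots,T-1\}$, let $m$ be its phase, and let $o_t$ be the learner's guess. Given the opponent's policies, the coin at time $t$ is independent of $o_t$. The learner's expected total reward is thus
$$\frac T2+\frac{\delta T}2\,\mathbb E(y^mo_t).$$

The predictor draws $t$ and simulates the first $m-1$ phases from labeled examples. It takes its fresh input as $x^m$, simulates phase $m$ using $\sigma[x^m,0,m\bmod2]$, and outputs $o_t$.

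Condition on $t$, the key, and all examples. The simulation differs from real play only in that at most $L$ coins have mean $0$ instead of $\delta y^m$. The Kullback–Leibler divergence of the real coins from the simulated ones is at most $L\delta^2\le1/256$. By Pinsker's inequality, the two values of $\mathbb E(y^mo_t)$ differ by at most $2/\sqrt{512}<1/8$. The slack covers the error from sampling rational probabilities with fair bits.

If the predictor's correlation is at most $1/8$, then $\mathbb E(y^mo_t)\le1/4$ in real play. The regret, averaged over opponents, is then at least
$$\frac{\delta T}{16}\ge\frac{T}{512\sqrt L}=\frac{\sqrt{\ell T}}{512}.$$
Some opponent attains at least the average. □

Lemma 2 gives our main result. Write $\Gamma_n=\Gamma(n,1,2n+1)$. For this game, $S,A,\tau$ and $d$ are all polynomial in $n$.

**Theorem 3.** *In each of the following cases, the learner suffers (2) against an opponent of the kind described in Lemma 2.*

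*(a) Assumption 2 holds, the game is $\Gamma_n$, the learner's total running time is at most a fixed polynomial in $n$, and $n$ is large.*

*(b) Assumption 3 holds, the game is $\Gamma(n,\kappa,Q(n\kappa))$ with $d=8n\ge d_0$ fixed, the learner's total running time is at most $\tau^{c'd}$, and $\kappa$ is large. Here $c'>0$ and $d_0$ depend only on Assumption 3.*

*(c) The game is $\Gamma_n$, the learner carries at most $n^2/25$ bits from each phase to the next, $\ell\le2^{\alpha n}$, and $n$ is large. Here $\alpha>0$ is an absolute constant. The learner may use unlimited computation and may know the current time.*

*Proof.* The running time is at least $T$. In (a), the predictor of Lemma 2 therefore runs in polynomial time, and Assumption 2 bounds its correlation.

For (b), set $c'=c/112$. With $n$ fixed, $\tau\le2^{7\kappa}$ for large $\kappa$. If $d_0$ is large enough, the predictor runs in time at most
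$$\tau^{c'd+\mathcal O(1)}\le\tau^{2c'd}\le2^{cn\kappa}.$$
Assumption 3 bounds its correlation.

For (c), use parity without noise. Raz [2016, Theorem 1] proves the following for some $\alpha>0$. An algorithm that reads at most $2^{\alpha n}$ uniform parity examples in a stream, and stores at most $n^2/25$ bits between examples, finds the uniform key with probability $\mathcal O(2^{-\alpha n})$. Computation is unrestricted, and averaging extends the statement to randomized algorithms.

Fix the predictor's time $t$, and let $W$ be the learner's memory at the start of that phase. It is produced by such a streaming algorithm, so $\mathbb E\max_uP(K=u|W)=\mathcal O(2^{-\alpha n})$. The prediction depends only on $W$, the fresh input $x$, and fresh randomness. By Cauchy–Schwarz and Parseval's identity, its correlation is at most
$$\mathbb E_{W,x}\Big|\sum_uP(K=u|W)(-1)^{\langle u,x\rangle}\Big|\le\Big(\mathbb E\sum_uP(K=u|W)^2\Big)^{1/2}=\mathcal O(2^{-\alpha n/2}).$$
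This is below $1/8$ for large $n$. □

To interpret (a), fix $\gamma>0$ and $\beta\in(0,1)$. Under Assumption 2, no polynomial-time learner guarantees external regret $\mathrm{poly}(S,A,\tau,d)\,(\ell T)^{1/2-\gamma}$, even if only $\ell=\Theta(T^\beta)$ is considered. Taking $T$ to be a large enough power of $n$ would contradict (2). Part (c) covers, for example, learners that keep only cumulative counts of player 2's actions, provided $\log T=o(n)$.

### 4.4 UPPER BOUNDS

We now show where the barrier ends. Lemma 4 gives the smoothness and polynomial structure that ASMG uses. Let $N^\pi_\sigma(s)=\bar\tau^\pi_\sigma p^\pi_\sigma(s)$ be the expected number of visits to $s$ in a cycle. The proof is in Appendix B.

**Lemma 4.** *Under Assumption 1, let $\pi\in\mathcal C$, $\sigma,\sigma'\in\Sigma$, and $\epsilon=\epsilon(\sigma,\sigma')$.*

*(i) Both $|\bar\tau^\pi_\sigma-\bar\tau^\pi_{\sigma'}|$ and $|N^\pi_\sigma(s)-N^\pi_{\sigma'}(s)|$ are at most $\tau^2\epsilon$.*

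*(ii) $|\mu(\pi,\sigma)-\mu(\pi,\sigma')|\le H\epsilon+2/T$ and $\|G^\pi(\sigma)-G^\pi(\sigma')\|_\infty\le H^2\epsilon$.*

*(iii) For $G=G^\pi(\sigma)$ and for $G=G^\pi(\sigma')$,*
$$|\mu(\pi,\sigma)-\mu(\pi,\sigma')-\langle G,\sigma-\sigma'\rangle|\le H^2\epsilon^2+2/T.$$

*(iv) Let $\mathrm{Mult}_\theta(a)$ be the probability of the count vector $a$ in $H$ independent draws from $\theta$. There are tables $c^\pi_a$ with entries in $[0,H]$ such that $G^\pi(\sigma_\theta)=\sum_a\mathrm{Mult}_\theta(a)c_a^\pi$ for all $\theta$.*

The number of count vectors is $M=\binom{H+d-1}{d-1}\le(H+1)^{d-1}$.

Let $t_k<T$ be the start of cycle $k$. For the analysis, set $\sigma_t=\sigma_{T-1}$ for $t\ge T$ and let play continue to the end of the last head. Define
$$\xi_t=\sum_{h<H}\epsilon(\sigma_{t+h},\sigma_t),\qquad\text{so that}\qquad\sum_t\xi_t\le H^2V.$$
The $H$ steps starting at $t$ can be coupled with play against the fixed policy $\sigma_t$, with failure probability at most $\xi_t$. Under a stationary pair, Markov's inequality on blocks of $2\tau$ steps shows that $s_0$ is avoided for $H$ steps with probability at most $T^{-2}$.

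The next lemma bounds the squared error of the forecast. The proof is in Appendix C.

**Lemma 5.** *Under Assumption 1, if $T\ge2\tau$, then*
$$\mathbb E\sum_k\|\sigma_{t_k}-\tilde\sigma_k\|^2\lesssim\min\{\ell,\sqrt{(1+V)T}\}.$$

Best responding directly to this forecast would pay its unsquared error. ASMG passes the first-order error to the auditor and pays only the square.

**Theorem 6.** *Under Assumption 1, with $T$ known, there are auditors for which ASMG has the following guarantees. Let $\mathsf P$ be a fixed polynomial in $\tau$, $T$, and the description length of the game and base policies.*

*(a) Given a bound $\bar V\ge V$, it runs in time $\mathsf P$ and $\mathbb E(\mathcal R_{\mathrm{ext}}(T))\lesssim\sqrt{(1+\bar V)T}$.*

*(b) It runs in time $M\mathsf P$ and $\mathbb E(\mathcal R_{\mathrm{ext}}(T))\lesssim\sqrt{MT}+\ell$.*

*(c) It runs in time $A^S\mathsf P$ and $\mathbb E(\mathcal R_{\mathrm{ext}}(T))\lesssim\sqrt T+\ell$.*

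*Parts (b) and (c) need no knowledge of $\ell$ or $V$. No part needs a minimum phase length or switch size.*

*Proof.* We may assume $T\ge2\tau$. Let $\pi^*$ attain the benchmark, and define
$$\mathrm{reg}_k=\sum_{t\in\text{head }k}(\mu(\pi^*,\sigma_t)-R_t).$$
Time $t$ lies outside all heads only if $s_0$ was avoided during the last $H$ steps. This has probability at most $T^{-2}+\xi_{t-H}$. Allowing for the extension of the last head,
$$\mathbb E(\mathcal R_{\mathrm{ext}}(T))\le\mathbb E\sum_k\mathrm{reg}_k+H+1+H^2V.\tag{3}$$
Set $G_k^*=G^{\pi^*}(\sigma_{t_k})$ for (a), and $G_k^*=G^{\pi^*}(\hat\sigma_k)$ for (b) and (c).

*One cycle.* Condition on the history through the draw of $\hat\sigma_k$. Abbreviate $\sigma=\sigma_{t_k}$, $\hat\sigma=\hat\sigma_k$, $\pi=\pi_k$, and
$$\Delta=\sigma-\hat\sigma,\quad\epsilon=\epsilon(\sigma,\hat\sigma),\quad g=g_k(\hat\sigma),\quad\hat G=G^\pi(\hat\sigma),\quad\hat\tau=\bar\tau^\pi_{\hat\sigma}.$$
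Suppose first that player 2 keeps $\sigma$, and that $\mathrm{reg}_k$ and $Y_k$ sum over the entire cycle. The renewal reward identity, optimality of $\pi$ for $\hat\sigma$, and Lemma 4(iii) give
$$\mathbb E(\mathrm{reg}_k)=\bar\tau^\pi_\sigma\big(\mu(\pi^*,\sigma)-\mu(\pi,\sigma)\big)\le\bar\tau^\pi_\sigma\langle G_k^*-\hat G,\Delta\rangle+2\tau H^2\epsilon^2+\frac{4\tau}T.$$
Moreover,
$$\mathbb E\,Y_k(s,\cdot)=\frac{N^\pi_\sigma(s)}{p^\pi_{\hat\sigma}(s)}\Delta(s,\cdot).$$
By Lemma 4(i), this coefficient is within $\tau^3\epsilon$ of $\hat\tau$, and $\bar\tau^\pi_\sigma$ is within $\tau^2\epsilon$ of $\hat\tau$. Every table $X$ with entries in $[-H,H]$ satisfies $\sum_s|\langle X(s,\cdot),\Delta(s,\cdot)\rangle|\le2SH\epsilon$. Replacing both coefficients by $\hat\tau$ therefore leaves a total second-order error of at most
$$(2\tau H^2+2\tau^2SH+2\tau^3SH)\epsilon^2\le C\|\Delta\|^2,$$
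where we used $\epsilon^2\le A\|\Delta\|^2$.

Now return to the real head. Truncation removes at most $\tau T^{-2}$ steps in expectation. After truncation, $|\mathrm{reg}_k|\le H$ and $\|Y_k\|_1\le2\tau H$, so the coupling changes each expectation by $\lesssim\xi_{t_k}$. By Lemma 4(ii), restoring $\sigma_t$ in the benchmark changes it by at most $H\xi_{t_k}+2H/T$. Thus
$$\mathbb E\big(\mathrm{reg}_k-\langle G_k^*-g,Y_k\rangle\big)\le\hat\tau\langle g-\hat G,\Delta\rangle+C\|\Delta\|^2+\mathrm{err}_k,\tag{4}$$
with $\mathrm{err}_k\lesssim T^{-1}+\xi_{t_k}$.

*The sampling step.* The set $\Sigma$ has diameter at most $\sqrt{2S}$, and $\|v^i\|\le4C\sqrt S$. By (1),
$$\frac1T\sum_i\langle v^i,\sigma-\sigma^i\rangle\le\frac{6CS}{\sqrt T}.$$
Expanding the square gives
$$2\langle\tilde\sigma_k-\sigma^i,\sigma-\sigma^i\rangle\ge\|\sigma-\sigma^i\|^2-\|\sigma-\tilde\sigma_k\|^2.$$
Averaged over the draw of $i$, the first two terms on the right of (4) are therefore at most $C\|\sigma-\tilde\sigma_k\|^2+6CS/\sqrt T$.

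There are at most $T$ cycles. Summing (4), and applying (3) and Lemma 5, yields
$$\mathbb E(\mathcal R_{\mathrm{ext}}(T))-\mathbb E\sum_k\langle G_k^*-g_k(\hat\sigma_k),Y_k\rangle\lesssim\sqrt T+\min\{\ell,\sqrt{(1+V)T}\}.\tag{5}$$
Here we used that $V$ is at most the minimum on the right.

*The auditors.* We bound the sum in (5) on every sample path.

For (a), let $g_k$ be a constant table, updated by projected gradient ascent on the box with entries in $[0,H]$. By Lemma 4(ii), the comparators $G_k^*$ have path length at most $H^2\sqrt{SA}\,\bar V$. Tuning $\eta$ in (1) bounds the sum by $\lesssim\sqrt{(1+\bar V)T}$.

For (b), let $g_k(\sigma_\theta)=\sum_a\mathrm{Mult}_\theta(a)c_{k,a}$, and run projected gradient ascent on the coefficient tables with entries in $[0,H]$. The domain has diameter at most $H\sqrt{SAM}$, and each gradient has norm at most $2\tau H$. By Lemma 4(iv), the comparator is a fixed point of this domain. Thus (1) bounds the sum by $2\tau H^2\sqrt{SAMT}$.

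For (c), let $g_k=\sum_{\pi\in\mathcal C}q_k(\pi)G^\pi$, where $q_k$ is given by exponential weights with payoffs $\langle G^\pi(\hat\sigma_k),Y_k\rangle$. These payoffs have magnitude at most $2\tau H^2$. The standard bound [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2] makes the sum $\mathcal O(\tau H^2\sqrt{T\log|\mathcal C|})$, and $|\mathcal C|\le A^S$.

*Running time.* Planning and projection are linear and convex quadratic programs. Stationary distributions solve linear systems. The tables $G^\pi$ and the forecast are computed by dynamic programming, the latter over the time of the last redraw. Rounding iterates and weights to polynomially many bits changes the gradient and exponential weights bounds by at most a constant. The remaining work is to evaluate and update $1$, $M$, or at most $A^S$ tables. □

The two theorems determine how the model dimension enters the cost of reaching $\sqrt T+\ell$.

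**Corollary 7.** *Consider learners, one for each $d$, that on all games satisfying Assumption 1 have*
$$\text{running time }\ \mathcal O_d\big((A\tau)^{e(d)}(T\mathsf b)^{c_0}\big)\quad\text{and expected external regret }\ \mathcal O_d\big((A\tau\log T)^{e(d)}(\sqrt T+\ell)\big).$$
*Here $\mathsf b$ is the bit length of the input numbers, and $c_0$ is independent of $d$. Such learners exist with $e(d)=d+\mathcal O(1)$. Under Assumption 3, every such family has $e(d)=\Omega(d)$.*

*Proof.* Existence follows from Theorem 6(b), since $S\le\tau$ and $(\log T)^d=\mathcal O_d(T)$.

For necessity, round $e=e(d)$ up to a positive integer. Use the games of Theorem 3(b), in which $A\le\tau$ and $\mathsf b=\mathcal O(\log\tau)$. Take $\ell=L=\tau^{4e+1}$. The promised regret is $\mathcal O_d(\ell\tau^{2e}\log^e\tau)$, whereas $\sqrt{\ell T}=\ell\tau^{2e+1/2}$. So (2) fails for large $\kappa$, and the running time must exceed $\tau^{c'd}$. Hence $2e+c_0(8e+2)\ge c'd$. □

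## 5 DISCUSSION

Under the noisy parity assumption, weakening the benchmark of TSMG to one stationary policy does not improve its exponents for general polynomial-time learners. Ergodicity, long phases and perfect change detection do not remove this obstacle. A mixture model of fixed dimension does, which gives a computational reason for the parametric modeling advocated by DiGiovanni and Tewari.

Our lower bounds concern guarantees that are uniform over growing games. In any one fixed game satisfying Assumption 1, Theorem 6(c) gives $\tilde{\mathcal O}(\sqrt T+\ell)$ in time polynomial in $T$. The upper bounds require every state to be visited and the opponent's schedule to be fixed in advance. Their polynomial factors are large, and we have not tested ASMG numerically.

It remains open whether the efficient bound for fixed $d$ holds with only one recurrent state, and whether it extends to softmax models of the opponent.

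## A PROOF OF LEMMA 1

The policy reads the note and the opponent action stored in the state, and outputs an updated note. The clock advances by one modulo $QB$. A full revolution is a *pass*, made of $Q$ blocks of $B$ updates. The other fields change as follows.

1. At the start of a pass, the node is set to the source of $f$. At the start of each block, the counter is cleared.
2. Suppose the current node reads a bit of digit $j^*$. During the block, the counter records the number of opponent actions with $j=j^*$ and $v=1$, capped at $B$.
3. At the end of the block, the policy estimates $x_{j^*}$ by the valid digit nearest to $n2^\kappa c/B$ and follows the corresponding edge. A sink stays in place.
4. At the end of a pass, the guess becomes the label of the current node if that node is a sink. At all other times the guess is unchanged.

Unused node names are treated as sinks with label $1$. These rules define a deterministic stationary policy.

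Fix $t\ge3QB$ and condition on the note at time $t-3QB$. With probability at least $1-3QB\zeta=31/32$, none of the next $3QB$ transitions resamples the state. On that event, the conditioned clock determines the last complete pass before time $t$. The opponent actions read during this pass are independent and have their original law, because the opponent ignores the state.

In a block that reads digit $j^*$, each action is counted with probability $x_{j^*}/(n2^\kappa)$. A wrong estimate requires the observed frequency to deviate by at least $1/(2n2^\kappa)$. By Hoeffding's inequality, this has conditional probability at most
$$2\exp\Big(-\frac{B}{2n^24^\kappa}\Big)\le\frac1{32Q}.$$
If no block errs, the pass reaches the sink labeled $f(x)$. Thus $P(o_t\ne f(x))\le1/16$, and $y\,\mathbb E(o_t)\ge yf(x)-1/8$. Since $\mathbb E(R_t)=\frac12+\frac\delta2y\,\mathbb E(o_t)$, averaging over time proves the lemma. □

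## B PROOF OF LEMMA 4

Let $P$ and $P'$ be the transition matrices of $(\pi,\sigma)$ and $(\pi,\sigma')$.

**(i)** Fix a function $f$ from states to $[0,1]$. Let $u(s)$ be the expected sum of $f$ under $P'$, from $s$ until just before reaching $s_0$, with $u(s_0)=0$. Then $0\le u\le\tau$.

The function $f+P'u-u$ vanishes away from $s_0$. At $s_0$, it equals the expected sum of $f$ over a $P'$-cycle. Sum $f(S_t)+u(S_{t+1})-u(S_t)$ over a $P$-cycle and take expectations. The $u$ terms telescope, so the two expected cycle sums differ by
$$\sum_sN^\pi_\sigma(s)\,((P-P')u)(s).$$
This has magnitude at most $\tau^2\epsilon$. Take $f=1$, or the indicator of a state.

**(ii)** Let $F(\sigma)=\mathbb E(R_U)$ under $(\pi,\sigma)$ started at $s_0$. We first show that $|F(\sigma)-\mu(\pi,\sigma)|\le1/T$.

Put $\bar P=(4\tau)^{-1}\sum_{i<4\tau}P^i$, and let $f$ take values in $[0,1]$. Shifting a window of $4\tau$ steps by the hitting time of $s_0$ changes the sum of $f$ by at most that hitting time. Therefore $|\bar Pf(s)-\bar Pf(s_0)|\le1/4$, and $\bar P$ at least halves the oscillation of any function.

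If $\bar r$ is the expected one-step reward, then $F(\sigma)=\bar P^J\bar r(s_0)$, while $\mu(\pi,\sigma)$ is the stationary average of $\bar P^J\bar r$. They differ by at most $2^{-J}\le1/T$.

Play against $\sigma$ and $\sigma'$ can be coupled for $H$ steps with failure probability at most $H\epsilon$. This bounds the change in $F$, and in each of the $H$ summands of an entry of $G^\pi$, by $H\epsilon$.

**(iii)** Let $\Phi(\rho_0,\dots,\rho_{H-1})$ be $\mathbb E(R_U)$ when player 2 uses an arbitrary policy $\rho_h$ at step $h$. This function takes values in $[0,1]$, is affine in each argument, and satisfies $F(\sigma)=\Phi(\sigma,\dots,\sigma)$. By the definition of $G^\pi$, the derivative of $F$ at $\sigma'$ toward $\sigma$ is $\langle G^\pi(\sigma'),\sigma-\sigma'\rangle$.

Assume $\epsilon>0$. At each state, the positive and negative parts of $\sigma-\sigma'$ have equal mass at most $\epsilon$. Padding them equally gives policies $\rho^\pm$ with $\sigma-\sigma'=\epsilon(\rho^+-\rho^-)$.

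Each mixed second derivative of $\Phi$ in this direction is $\epsilon^2$ times an alternating sum of four values in $[0,1]$. It therefore has magnitude at most $2\epsilon^2$. The second derivative of $F$ along the segment is at most $2H^2\epsilon^2$ in magnitude. Taylor's theorem and $|F-\mu|\le1/T$ give the claim for $G^\pi(\sigma')$. Exchanging $\sigma$ and $\sigma'$ gives the other case.

**(iv)** Play of $\sigma_\theta$ can be generated by drawing independent labels $I_0,\dots,I_{H-1}\sim\theta$ and using $\beta_{I_h}$ at step $h$. Given their count vector $a$, the order of the labels is uniform and does not depend on $\theta$. Let $c_a^\pi$ be the expression defining $G^\pi$, conditioned on $a$. Its entries lie in $[0,H]$, and averaging over $a$ gives the identity. □

## C PROOF OF LEMMA 5

Partition time into $m$ intervals so that, within each interval, every $\sigma_t$ is within $\epsilon$-distance $\rho$ of the first policy $\sigma^\circ$ of that interval. We may take $(m,\rho)=(\ell,0)$. For any $\rho>0$, a greedy partition instead gives $m\le1+V/\rho$.

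Fix a state $s$, and let $A_2\le A$ be the number of actions of player 2. Within an interval, the distribution
$$q(b)=\frac{\sigma^\circ(b|s)+\rho}{1+A_2\rho}$$
satisfies $\sigma_t(b|s)\le(1+A\rho)q(b)$.

The predictor at $s$ receives at most $T$ observations, which the partition divides into at most $m$ runs. Its prior gives probability at least $e^{-1}T^{-(m-1)}$ to redrawing exactly between these runs.

Consider a run of length $r$. The uniform mixture gives each count vector probability $\binom{r+A_2-1}{A_2-1}^{-1}\ge(T+1)^{-(A-1)}$, and divides it equally among orderings. It therefore gives the run at least $(T+1)^{-(A-1)}$ times its probability under $q$. Summing over the observations received at $s$, on every sample path,
$$\sum\log\frac{\sigma_t(A_t^{(2)}|s)}{\tilde\sigma_k(A_t^{(2)}|s)}\le1+mA\log(T+1)+TA\rho.\tag{6}$$

Whether an action is passed to the predictor is decided before it is drawn. By Pinsker's inequality, the conditional mean of its term in (6) is at least
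$$\tfrac12\|\sigma_t(\cdot|s)-\tilde\sigma_k(\cdot|s)\|^2\ge\tfrac14D_k(s)-\xi_{t_k},$$
where $D_k(s)=\|\sigma_{t_k}(\cdot|s)-\tilde\sigma_k(\cdot|s)\|^2\le2$.

Against a stationary opponent, a cycle visits $s$ at least $1/\tau$ times in expectation. Given one visit, it makes at most $\tau$ visits in expectation. So it visits $s$ with probability at least $\tau^{-2}$. The real head therefore visits $s$ with probability at least
$$\tau^{-2}-T^{-2}-\xi_{t_k}\ge\frac1{2\tau^2}-\xi_{t_k}.$$
It follows that cycle $k$ contributes at least $D_k(s)/(8\tau^2)-2\xi_{t_k}$ to (6) in conditional expectation. Summing over cycles and states gives
$$\mathbb E\sum_k\|\sigma_{t_k}-\tilde\sigma_k\|^2\le8\tau^2S\big(1+mA\log(T+1)+TA\rho+2H^2V\big).$$
Use $(m,\rho)=(\ell,0)$ and $V\le\ell$ for the first bound. Use $\rho=\sqrt{(1+V)/T}$ and $V\le T$ for the second. □
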